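\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Proof of the Sure Screening Property of the Kendall Interaction Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kendall Interaction Filter (KIF) of Anzarmou, Mkhadri and Oualkacha screens couples of predictors in a classification problem by comparing their within-class and overall Kendall's $\tau$. Its main guarantee, the sure screening property, was proved by combining three separate concentration bounds. We show that one is enough. Up to a small bias, the estimation error of a KIF score is at most the maximum of $2^{K+1}$ centered signed sums, where $K$ is the number of classes, and one observation moves each sum by at most $12/n$. McDiarmid's inequality then gives the theorem, with its original constants. The shorter argument also proves more. It needs no balance condition on the classes, and the number of classes no longer affects the leading term of the exponent. Ranking consistency follows from the same bound.
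\end{abstract}

\noindent{\it Keywords:} Interaction screening; Sure screening; Kendall's $\tau$; Bounded differences.

\section{Introduction}

When predictors far outnumber observations, it is common to score every candidate effect and discard those with low scores before fitting a model. This is safe if all relevant effects survive with probability tending to one, which is known as the sure screening property. Proving it comes down to an exponential bound on the estimation error of a single score. In classification, a score usually combines several estimated quantities, and the customary proof controls each of them separately. For the Kendall Interaction Filter, treating them together turns out to be both easier and more accurate.

\subsection{Related work}

Sure screening was introduced by \cite{FanLv} for linear models. \cite{Li} obtained a robust version based on Kendall's $\tau$, and \cite{Cui} developed a model-free procedure for classification with a growing number $K$ of classes. The latter work, like the more recent one of \cite{SangDang}, assumes that all class probabilities are of order $1/K$.

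KIF was proposed by \cite{KIF} for screening interactions. Their Theorem 1 establishes its sure screening property, and we know of no other proof of that result. (Our comparisons and numbering refer to the arXiv preprint of October 2020.) The proof splits the error into three parts. The class proportions are handled by Hoeffding's inequality. The overall $\tau$ is handled by a first lemma, based on the inequality of \cite{McDiarmid}. The within-class $\tau$'s are handled by a second lemma, which needs another bounded differences computation and holds conditionally on the labels. The tolerance is then shared among the three parts and among the $K$ classes, at the cost of a factor $K^2$ in the exponent.

Two earlier ideas underlie our argument. \citet[Theorem 4]{Zhang} treat the empirical Gini distance covariance, an overall $U$-statistic minus a weighted sum of within-class ones, as a single function of the sample with bounded differences. They obtain a tail bound free of $K$. Their statistic is linear in the within-class terms and unbiased, whereas the KIF score contains absolute values. We remove these by writing an $\ell^1$ norm as a maximum over signs. This is the classical device behind the Bretagnolle--Huber--Carol inequality for multinomial vectors \citep[Proposition A.6.6]{vdVW}.

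\subsection{Our proposal}

We regard the whole sample as one more class, and attach to every class the same statistic: its size times its Kendall's $\tau$, centered at the overall population value. These $K+1$ statistics control the error of the score. Changing one observation, label included, affects at most three of them, each by at most $4$. A single, unconditional use of McDiarmid's inequality then finishes the proof. The class proportions never have to be estimated separately, and the tolerance is never divided.

Section 2 recalls the method and Section 3 states the results. Section 4 compares the two proofs. The appendices contain complete proofs, in which McDiarmid's inequality is the only concentration result used.

\section{Methodology}

Let $(\bm X_i,Y_i)$, $i=1,\dots,n$, with $n\geq2$, be independent and identically distributed. Here $\bm X_i=(X_{i1},\dots,X_{ip})$ contains the predictors, and the label $Y_i\in\{1,\dots,K\}$ has class probabilities $\pi_k=\Prob(Y_i=k)>0$. The distribution, $p$ and $K$ may depend on $n$. Write $n_k$ for the number of observations in class $k$, and $\hat\pi_k=n_k/n$.

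Fix a couple $(j,l)$, and record whether observations $i$ and $i'$ are concordant by
\[
h_{ii'}=2\cdot\mathbf 1\big\{(X_{ij}-X_{i'j})(X_{il}-X_{i'l})>0\big\}-1 .
\]
The overall and within-class Kendall's $\tau$ of the couple are
\[
\tau=\E(h_{12}),\qquad \tau_k=\E(h_{12}\mid Y_1=Y_2=k).
\]
Call the average of $h_{ii'}$ over all pairs in a set of observations the \emph{coefficient} of that set. Let $\hat\tau$ be the coefficient of the whole sample and $\hat\tau_k$ that of class $k$. The population and empirical KIF scores are
\[
w_{j,l}=\sum_{k=1}^K\pi_k\,|\tau_k-\tau|,\qquad
\hat w_{j,l}=\sum_{k=1}^K\hat\pi_k\,|\hat\tau_k-\hat\tau| .
\]

These are the definitions of \cite{KIF}, with two clarifications. First, their equation (1) gives two expressions for $\tau$, which agree when there are no ties. We use the second, which is the one that matches their $\tau_k$ and their estimators, and we allow ties. Second, their $\hat\tau_k$ is undefined when $n_k\leq1$. We give every set of fewer than two observations the coefficient $a$, an arbitrary fixed number in $[-1,1]$.

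Let $\bm S$ be the set of relevant couples and $s=|\bm S|$. Given constants $c>0$ and $0\leq r<1/2$, the filter retains
\[
\hat{\bm S}=\big\{(j,l):\ \hat w_{j,l}>cn^{-r}\big\}.
\]
The meaning of relevance enters only through conditions (C2) and (C5) below.

\section{Theoretical results}

Everything rests on one inequality, which holds for every distribution of the data.

\begin{lemma}\label{lem}
For every couple $(j,l)$ and every $\epsilon>0$,
\[
\Prob\Big(|\hat w_{j,l}-w_{j,l}|>\epsilon+\frac{2K}{n}\Big)\leq 2^{K+1}\exp\big(-n\epsilon^2/72\big).
\]
\end{lemma}
The proof is in Appendix \ref{appA}. The term $2K/n$ is due only to classes that contain a single observation.

\cite{KIF} work under the following conditions.
\begin{itemize}
\item[(C1)] $c_1/K\leq\pi_k\leq c_2/K$ for all $k$, where $c_1,c_2>0$ are constants.
\item[(C2)] $w_{j,l}>2cn^{-r}$ for all $(j,l)\in\bm S$.
\item[(C3)] $K=O(n^d)$, where $0\leq d<1/2-r$.
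\item[(C4)] $\log p=o(n^{1-2(r+d)})$.
\end{itemize}
Their theorem asserts that, under (C1)--(C4), statements i and ii below hold for some constant $b>0$. We do not need (C1), and (C4) serves only to make the error terms tend to zero.

\begin{theorem}[Sure screening property]\label{thm1}
Assume (C2) and (C3). Then, with $b=1$,
\begin{itemize}
\item[i.] $\displaystyle \Prob\Big(\max_{1\leq j,l\leq p}|\hat w_{j,l}-w_{j,l}|\leq cn^{-r}\Big)\geq 1-O\Big(p^2n^d\exp\Big(-\frac{c^2n^{1-2(r+d)}}{72b^2}\Big)\Big)$;
\item[ii.] $\displaystyle \Prob\big(\bm S\subseteq\hat{\bm S}\big)\geq 1-O\Big(sn^d\exp\Big(-\frac{c^2n^{1-2(r+d)}}{72b^2}\Big)\Big)$.
\end{itemize}
More precisely, for all large $n$ the two failure probabilities are at most $p^2\delta_n$ and $s\delta_n$, where
\[
\delta_n=2^{K+1}\exp\Big(\frac{cK}{18}-\frac{c^2n^{1-2r}}{72}\Big).
\]
\end{theorem}
The proof is in Appendix \ref{appB}. It shows that i and ii hold for every $b\geq1$, and for every $b>0$ when $d>0$. This includes the value used in the original proof, namely a constant $b$ such that $K\leq bn^d$.

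The sharper bounds $p^2\delta_n$ and $s\delta_n$ require only $K=o(n^{1-2r})$ in place of (C3), and in that case
\[
\delta_n=\exp\big(-(1-o(1))\,c^2n^{1-2r}/72\big).
\]
Both failure probabilities therefore tend to zero as soon as $K+\log p=o(n^{1-2r})$.

The second theorem of \cite{KIF} concerns the ordering of the scores. It uses a separation condition, in which $p$ is understood to vary with $n$.
\begin{itemize}
\item[(C5)] $\displaystyle\liminf_{n\to\infty}\Big\{\min_{(j,l)\in\bm S}w_{j,l}-\max_{(j,l)\notin\bm S}w_{j,l}\Big\}\geq c_3$ for a constant $c_3>0$.
\end{itemize}

\begin{theorem}[Ranking consistency property]\label{thm2}
Assume (C5) and $K+\log p=o(n)$. Then, almost surely,
\[
\liminf_{n\to\infty}\Big\{\min_{(j,l)\in\bm S}\hat w_{j,l}-\max_{(j,l)\notin\bm S}\hat w_{j,l}\Big\}>0 .
\]
\end{theorem}
The proof is in Appendix \ref{appC}. Since (C3) and (C4) imply $K+\log p=o(n)$, this contains the original statement.

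\section{Discussion}

The simplification lies in Lemma \ref{lem}. It replaces both lemmas of \cite{KIF}, their bound for the class proportions, and the three-term decomposition that joins these results. The passage from a deviation bound to Theorems \ref{thm1} and \ref{thm2} is standard, and is the same as theirs.

The same change explains the better rate. Asking each class to be accurate to within $\epsilon/K$ divides the exponent by $K^2$. A signed sum over all classes has bounded differences that do not grow with $K$, because an observation has only one label. The number of classes then appears only in the count of sign vectors and in the small bias term.

Finally, the proof uses nothing about $h_{ii'}$ except that it is a symmetric function of two observations with values in $[-1,1]$. The results thus hold unchanged for any such kernel. One example is $\operatorname{sign}\{(X_{ij}-X_{i'j})(X_{il}-X_{i'l})\}$, which gives the other usual convention for ties.

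\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}\label{appA}

We use the inequality of \cite{McDiarmid}: if $F$ is a measurable function of $n$ independent random variables, and changing any one of them changes $F$ by at most $L$, then
\begin{equation}\label{mcd}
\Prob(F-\E F>x)\leq\exp\big(-2x^2/(nL^2)\big)\qquad\text{for all }x>0 .
\end{equation}

Drop the indices $j,l$. Call the whole sample class $0$, so that $n_0=n$, $\pi_0=1$, $\tau_0=\tau$ and $\hat\tau_0=\hat\tau$. For $0\leq k\leq K$, put
\[
G_k=n_k(\hat\tau_k-\tau),\qquad \mu_k=n\pi_k(\tau_k-\tau).
\]

\paragraph{Reduction to signed sums.}
By definition, $n\hat w=\sum_{k=1}^K|G_k-\hat\pi_kG_0|$ and $nw=\sum_{k=1}^K|\mu_k|$. Since $\sum_{k=1}^K\hat\pi_k=1$ and $\mu_0=0$, the triangle inequality gives
\[
n|\hat w-w|\leq\sum_{k=0}^K|G_k-\mu_k| .
\]
We have $\E G_0=0=\mu_0$. For $k\geq1$, every $h_{ii'}$ within class $k$ has mean $\tau_k$ given the labels, so
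\[
\E(G_k\mid Y_1,\dots,Y_n)=n_k(\tau_k-\tau)+(a-\tau_k)\mathbf 1\{n_k=1\},
\]
and hence $|\E G_k-\mu_k|\leq2$. Writing $F_\sigma=\sum_{k=0}^K\sigma_kG_k$ for $\sigma\in\{-1,1\}^{K+1}$, we obtain
\begin{equation}\label{red}
n|\hat w-w|\leq 2K+\sum_{k=0}^K|G_k-\E G_k|=2K+\max_\sigma\,(F_\sigma-\E F_\sigma).
\end{equation}

\paragraph{Effect of one observation.}
Fix all observations except $(\bm X_i,Y_i)$. Let $m$ be the number of fixed observations in class $k$, and let $t$ be their coefficient. Whatever the value of $(\bm X_i,Y_i)$,
\begin{equation}\label{one}
G_k=(m-1)t-(m+1)\tau+2u\qquad\text{for some }u\in[-1,1].
\end{equation}
Indeed, if observation $i$ is outside class $k$, then $G_k=m(t-\tau)$ and we take $u=(t+\tau)/2$. If it is inside, the pairs containing it form a fraction $2/(m+1)$ of all pairs in the class. Thus $(m+1)\hat\tau_k=(m-1)t+2u$, where $u$ is the average of $h$ over those pairs. (For $m=0$ this identity holds with $u=a$.)

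In (\ref{one}) only $u$ depends on observation $i$, so changing that observation moves $G_k$ by at most $4$. The change can affect only class $0$, the old class of the observation and its new class. It therefore moves each $F_\sigma$ by at most $12$.

\paragraph{Conclusion.}
Apply (\ref{mcd}) to $F_\sigma$ with $L=12$ and $x=n\epsilon$. This gives $\Prob(F_\sigma-\E F_\sigma>n\epsilon)\leq\exp(-n\epsilon^2/72)$. The lemma follows from (\ref{red}) and a union bound over the $2^{K+1}$ values of $\sigma$. \hfill$\square$

\section{Proof of Theorem 1}\label{appB}

By (C3), $K=o(n^{1-2r})$. Hence $\epsilon=cn^{-r}-2K/n$ is positive for large $n$, and $n\epsilon^2\geq c^2n^{1-2r}-4cK$. Lemma \ref{lem} gives, for every couple,
\[
\Prob\big(|\hat w_{j,l}-w_{j,l}|>cn^{-r}\big)\leq\delta_n .
\]
Summing over all couples bounds the failure probability in i by $p^2\delta_n$. By (C2), a couple of $\bm S$ that is missing from $\hat{\bm S}$ satisfies $|\hat w_{j,l}-w_{j,l}|>cn^{-r}$. Summing over $\bm S$ therefore bounds the failure probability in ii by $s\delta_n$.

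It remains to note that $\delta_n=\exp\big(O(K)-c^2n^{1-2r}/72\big)$ is
\[
O\Big(\exp\Big(-\frac{c^2n^{1-2(r+d)}}{72b^2}\Big)\Big).
\]
If $d=0$, this holds for every $b\geq1$, because $K$ is bounded. If $d>0$, it holds for every $b>0$, because $K$ and $n^{1-2(r+d)}$ are both $o(n^{1-2r})$. \hfill$\square$

\section{Proof of Theorem 2}\label{appC}

Let $\Delta_n=\max_{j,l}|\hat w_{j,l}-w_{j,l}|$ and $\epsilon=c_3/4$. By Lemma \ref{lem},
\[
\Prob(\Delta_n>\epsilon+2K/n)\leq p^2\,2^{K+1}e^{-n\epsilon^2/72}=e^{-n\epsilon^2/72+o(n)},
\]
which is summable in $n$. The Borel--Cantelli lemma gives $\limsup_n\Delta_n\leq c_3/4$ almost surely. The empirical gap in the theorem is at least the population gap in (C5) minus $2\Delta_n$, so its lower limit is at least $c_3/2$ almost surely. \hfill$\square$

\end{document}
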